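# How much co-clustering can symmetrization hide?

Claude

*Autonomous unpublished manuscript*

**The co-clustering algorithm DI-SIM reads the strength of directional clusters from the singular values of a regularized graph Laplacian. We ask how much of this signal can disappear when edge directions are dropped. For every weighted directed graph and every $K$, we bound the mean of the top $K$ singular values in terms of the top $K$ absolute eigenvalues of the symmetrized graph and the largest imbalance between in-degree and out-degree. Without regularization, the bound is asymptotically sharp as $K$ grows, wherever it is nontrivial. We then consider unregularized weighted graphs in which every node has equal in-degree and out-degree. If such a graph has $K$ perfect co-clusters, the second largest absolute eigenvalue of its symmetrization can be as small as $(\sqrt5-1)/4$ for $K=2$, $1/3$ for $K=3$, and $(K-2)/(2K-2)$ for $K\ge4$, and no smaller. Below these thresholds, the worst-case gap between one and the $K$th singular value is of the order of the distance to the threshold. In the same class, a symmetrization of rank one forces the second singular value to be at most $2/\pi$, and this constant is optimal.**

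co-clustering | singular values | symmetrization | expander graphs

Directed networks are often analyzed after their arrows have been erased. Rohe, Qin, and Yu (1) showed what such an analysis can miss. Their algorithm DI-SIM partitions the nodes twice, once as senders and once as receivers, and the number of clusters can be chosen from a scree plot of singular values. In their examples, some nodes receive from one cluster and send to another. They call these bottleneck nodes, and they warn that symmetrization hides such patterns.

This paper asks how much it can hide. Can a graph with perfect co-clusters look like an excellent expander once its arrows are erased? Can a long plateau in the scree plot of DI-SIM leave no trace in the scree plot of the symmetrized graph?

One direction of the comparison is classical: the eigenvalues of the symmetric part of a matrix are bounded by its singular values (2). General matrices admit no converse, because a skew-symmetric matrix has symmetric part zero. Any converse must use the nonnegativity of the edge weights. For Markov chains, the two spectra correspond to the multiplicative and additive reversibilizations of Fill (3), whose gaps are comparable when the chain is lazy. See ref. 4 for related comparisons of eigenvalue gaps and mixing times. However, laziness places a heavy loop at every node, which ties its sending cluster to its receiving cluster and removes the phenomenon of interest. Ruotolo and Vadhan (5) relate singular values to directed cuts without assuming laziness, but the symmetrized graph does not record those cuts.

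The closest results are due to Buhai et al. (6) and Anderson et al. (7), who build on ref. 8. They show that if a symmetric matrix is dominated entrywise by a normalized graph and has many eigenvalues above $s$, then the graph has many eigenvalues above any level less than $s^2$. We borrow their idea of squaring the inner products of a spectral embedding. Suppose that in-degrees equal out-degrees and that the nontrivial symmetrized eigenvalues lie in $[-\lambda,\lambda]$, with $\lambda\le1/2$. Applied to the skew part of the unregularized Laplacian, ref. 7 bounds the $K$th singular value by $\lambda+\sqrt\lambda$ in the limit $K\to\infty$. We show that the exact limit is $\lambda+\sqrt{\lambda(1-\lambda)}$.

Two further ingredients make this possible. The first is a bound on the spectral norm of the squared embedding. It gives an inequality for every finite $K$ with no error term, and it also removes a square from the counting bounds of refs. 6 and 7 (*SI Appendix, Corollary A.3*). The second is a joint accounting of each edge and its reversal. The exact thresholds for two and three co-clusters need separate arguments.

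> **Significance**
>
> Erasing edge directions can weaken the spectral evidence for clusters. This paper gives worst-case limits on the loss, with no statistical model and no dependence on the size of the network. When in-degrees and out-degrees are comparable, many strong co-clusters always leave large eigenvalues in the undirected graph. When they are equal, we determine exactly how well an undirected graph can expand while hiding a given number of perfect co-clusters.

## Method: Comparing Two Scree Plots

A directed graph is a nonzero matrix $A\in[0,\infty)^{n\times n}$, so weights and loops are allowed. For a regularizer $\tau\ge0$, put $o_i=\sum_jA_{ij}+\tau$ and $p_i=\sum_jA_{ji}+\tau$, and assume that these are positive. Define

$$L_{ij}=\frac{A_{ij}}{\sqrt{o_ip_j}},\qquad S_{ij}=\frac{A_{ij}+A_{ji}}{\sqrt{(o_i+p_i)(o_j+p_j)}}.\tag{1}$$

The matrix $L$ is the Laplacian used by DI-SIM. The matrix $S$ is the same construction applied to $A+A^T$ with regularizer $2\tau$. If $\tau$ is the default choice for $A$, its average degree, then $2\tau$ is the default choice for $A+A^T$.

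Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $L$. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $S$, and let $\lambda_1\ge\lambda_2\ge\cdots$ be their absolute values in decreasing order. For $K\le n$, write

$$\bar\sigma_K=\frac1K\sum_{j\le K}\sigma_j,\qquad\bar\lambda_K=\frac1K\sum_{j\le K}\lambda_j.$$

The *imbalance* of the graph is $\kappa=\max_i\max\{o_i/p_i,\,p_i/o_i\}$. The graph is *balanced* if $\kappa=1$, in which case $S=(L+L^T)/2$. When $\tau=0$, we have $\sigma_1=\lambda_1=1$.

**Definition 1:** A graph has $K$ *perfect co-clusters* if its nodes can be partitioned into $K$ nonempty sending clusters, and again into $K$ nonempty receiving clusters, so that for each $a$, every edge from sending cluster $a$ ends in receiving cluster $a$.

When $\tau=0$, this is equivalent to $\sigma_K=1$. Indeed, the multiplicity of the singular value one counts the components of the bipartite graph that joins a sending copy of $i$ to a receiving copy of $j$ with weight $A_{ij}$.

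The comparison uses the embedding that DI-SIM computes. Let $X_L,X_R\in\mathbb R^{n\times K}$ hold the top $K$ left and right singular vectors of $L$, and let $c_{ij}$ be the cosine between row $i$ of $X_L$ and row $j$ of $X_R$. Large singular values make $c_{ij}$ large on average over the edges $i\to j$. Symmetrization adds the reversed edges, whose cosines can cancel this average. They cannot cancel the average of $c_{ij}^2$, and the more they cancel the first moment, the more they must add to the second. The spectrum of $S$ bounds both moments.

## Results

The proofs are in *SI Appendix*.

**A Bound for Every Directed Graph.** The first result needs no eigengap and no model.

**Theorem 1.** *For every directed graph, every $\tau\ge0$, and every $K\le n$,*

$$\bar\sigma_K\le\bar\lambda_K+\sqrt{\kappa\,\bar\lambda_K\,(\sigma_1-\bar\lambda_K)}.\tag{2}$$

*Moreover,*

$$\frac1K\sum_{j\le K}\max\{\mu_j,0\}\ge\frac{\bar\sigma_K^2}{2(1+\kappa)\sigma_1}.\tag{3}$$

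*Both inequalities also hold, with $\kappa=1$, when $L$ is any nonzero nonnegative square matrix and $S=(L+L^T)/2$.*

For example, take a balanced graph with $\tau=0$. If its top $K$ singular values average $0.6$, then its top $K$ absolute eigenvalues after symmetrization average at least $0.2$. For any imbalance and $\tau=0$, $K$ perfect co-clusters force $\lambda_1+\dots+\lambda_K\ge K/(1+\kappa)$. Eq. **3** shows that part of the surviving signal lies in the positive eigenvalues, which are the ones used to find assortative communities.

In a balanced graph, the loss is also controlled by the asymmetry scores of ref. 1. If $a_i(K)$ is the distance between the $i$th rows of $X_L$ and $X_R$, then

$$\bar\sigma_K-\bar\lambda_K\le\frac{\sigma_1}{2K}\sum_ia_i(K)^2.\tag{4}$$

**Sharpness of the Bound.** Eq. **2** improves on the trivial bound $\bar\sigma_K\le\sigma_1$ exactly when $\bar\lambda_K<\sigma_1/(1+\kappa)$. For $\tau=0$, it is asymptotically sharp throughout this range.

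**Theorem 2.** *Let $\tau=0$, $\kappa\ge1$, $0<\lambda\le1/(1+\kappa)$, and $K\ge3$. There is a directed graph with imbalance $\kappa$ such that*

$$\lambda_j=\lambda\quad\text{and}\quad\sigma_j=\lambda+\sqrt{\kappa\lambda(1-\lambda)}\qquad\text{for }3\le j\le K.$$

*If $\kappa=1$, the graph can be chosen so that this also holds for $j=2$ and all degrees are equal.*

For these graphs, the two sides of Eq. **2** have the same limit as $K\to\infty$. When all degrees are equal, regularization multiplies $L$ and $S$ by a common factor. So, for balanced graphs, Eq. **2** is asymptotically sharp with the default regularizer as well. For small $\lambda$, symmetrization reduces a plateau of height about $\sqrt\lambda$ to one of height $\lambda$. The endpoint $\lambda=1/(1+\kappa)$ shows that the dependence on $\kappa$ cannot be removed.

**Hiding Perfect Co-clusters in an Expander.** For the remaining results, set $\tau=0$. For $K\ge2$, define

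$$\Psi_K(\lambda)=\sup\{\sigma_K:\ A\text{ is balanced},\ n\ge K,\ \lambda_2\le\lambda\}.$$

This is the strongest $K$-way co-clustering signal that an undirected expander of quality $\lambda$ can hide. Because $\sigma_K\le\bar\sigma_K$ and $\bar\lambda_K\le\lambda+1/K$, Theorems 1 and 2 give

$$\lim_{K\to\infty}\Psi_K(\lambda)=\lambda+\sqrt{\lambda(1-\lambda)},\qquad0\le\lambda\le1/2.$$

The next theorem finds, for every finite $K$, the point at which $\Psi_K$ reaches one.

**Theorem 3.** *Let*

$$\theta_2=\frac{\sqrt5-1}{4},\qquad\theta_3=\frac13,\qquad\theta_K=\frac{K-2}{2K-2}\quad(K\ge4).$$

*Among balanced graphs with $K$ perfect co-clusters, the minimum of $\lambda_2$ is $\theta_K$. Moreover, there is an absolute constant $c>0$ such that, for all $K\ge2$ and $0\le\lambda\le\theta_K$,*

$$\frac{\lambda}{\theta_K}\le\Psi_K(\lambda)\le1-c\,(\theta_K-\lambda).\tag{5}$$

Thus $1-\Psi_K(\lambda)$ is within absolute constant factors of $\theta_K-\lambda$. In particular, every balanced orientation of an undirected graph with $\lambda_2\le0.3$ has $\sigma_2$ bounded away from one, whatever its size and degrees.

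For $K\ge4$, an extremal graph has one node for each pair $(x,y)$ of a sending label and a receiving label in $\{1,\dots,K\}$. It has an edge $(x,y)\to(x',y')$ when $y'=x$ and $x'\ne y$. This graph is unweighted and regular, has no loops or reciprocated edges, and attains equality in Eq. **2**.

For $K=2$, an extremal graph has four nodes:

$$A=\begin{pmatrix}1&1&0&0\\0&0&q&q^2\\1&0&0&0\\0&0&q^2&q^5\end{pmatrix},\qquad q=\frac{\sqrt5-1}{2}.\tag{6}$$

Nodes $\{1,3\}$ send only to $\{1,2\}$, and nodes $\{2,4\}$ send only to $\{3,4\}$. Nodes 2 and 3 are bottlenecks.

The matching lower bound on $\lambda_2$ comes from a statement about bottleneck nodes. Take a balanced graph and any assignment of two sending labels and two receiving labels. Let $m$ be the share of the total degree held by nodes whose two labels differ. Let $\varepsilon$ be the share of the edge weight on edges $i\to j$ for which the sending label of $i$ differs from the receiving label of $j$. *SI Appendix, Lemma C.1* shows that

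$$9\varepsilon\ge(1-2\lambda_2-4\lambda_2^2)\,m.$$

The positive root of this quadratic is $\theta_2$.

**Co-clusters in a Featureless Graph.** When $\lambda_2=0$, the symmetrized graph has rank one and carries no information beyond its degrees. The directed graph can still have a large second singular value.

**Theorem 4.** *For all $\lambda\ge0$, $\Psi_2(\lambda)\le\frac2\pi+\left(1+\frac2\pi\right)\lambda$. Moreover, $\Psi_2(0)=2/\pi$.*

The constant is approached by placing the nodes on a circle and letting each send to the half circle ahead of it. For equal degrees and $\lambda=0$, the upper bound is essentially Pick's inequality for skew-symmetric matrices (9).

**The Examples as Stochastic Co-Blockmodels.** Each weighted example has a random unweighted counterpart under the model of ref. 1. Replace every node by a block of $N$ nodes, and draw edges from block $i$ to block $j$ independently with probability $A_{ij}/\max_{k,l}A_{kl}$. The mean matrix has the same imbalance and the same nonzero $\sigma_j$ and $\lambda_j$ as $A$, and its degrees are of order $N$. By the scalar and matrix Bernstein inequalities (10), the degree fluctuations and the spectral norm of the noise are $O(\sqrt{N\log N})$ with high probability. Hence $\kappa$ and the leading $\sigma_j$ and $\lambda_j$ converge in probability to those of $A$. The samples from a balanced example are only asymptotically balanced.

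## Discussion

Symmetrization can square a weak co-clustering signal, but when the imbalance is bounded, Eq. **2** prevents any greater loss in the running means of the scree plot. In balanced graphs, a few perfect co-clusters are easier to hide than many. The thresholds begin at $0.309\ldots,\ 1/3,\ 1/3,\ 3/8$ and increase to $1/2$.

These results concern spectra. They do not say that the two partitions or the edge directions can be recovered from the undirected graph. We have not determined the whole curve $\Psi_K$ for fixed $K$, the exact thresholds for unbalanced graphs at fixed $K$, or the best constant in Eq. **3**.

# SI Appendix

## A. Proof of Theorem 1

Write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. Call a matrix $F$ with $n$ rows *admissible* if $\|F\|\le1$ and $\|F\|_F^2\le K$. Admissibility is preserved by averaging and by multiplying rows by numbers in $[0,1]$. The first lemma is a form of Ky Fan's maximum principle.

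**Lemma A.1.** *If $S$ is symmetric and $F,G$ are admissible matrices of the same shape, then*

$$|\operatorname{tr}F^TSG|\le K\bar\lambda_K,\qquad\operatorname{tr}F^TSF\le\sum_{j\le K}\max\{\mu_j,0\}.$$

*Proof.* Let $e_j$ be orthonormal eigenvectors of $S$. Then $\operatorname{tr}F^TSG=\sum_j\mu_j\langle F^Te_j,G^Te_j\rangle$. Each inner product has absolute value at most 1, and by Cauchy–Schwarz their absolute values sum to at most $K$. They are nonnegative when $F=G$. ∎

**Lemma A.2.** *Let $U\in\mathbb R^{n\times K}$ have orthonormal columns. Write its rows as $u_i=|u_i|\hat u_i$, where $\hat u_i$ is a unit vector. For $r=1,2$, the matrix $U^{(r)}$ with rows $|u_i|\,\hat u_i^{\otimes r}$ is admissible.*

*Proof.* Both matrices have squared Frobenius norm $\sum_i|u_i|^2=K$, and $U^{(1)}=U$ has spectral norm 1. Identify $\mathbb R^{K^2}$ with the $K\times K$ matrices $H$. Then

$$|U^{(2)}H|^2=\sum_i(\hat u_i^THu_i)^2\le\sum_i|Hu_i|^2=\|H\|_F^2,$$

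because $\sum_iu_iu_i^T$ is the identity. ∎

*Proof of Theorem 1.* Put $w_i=o_i/(o_i+p_i)$. For the last sentence of the theorem, put $w_i=1/2$ instead. In both cases, $w_i$ and $1-w_i$ are at least $1/(1+\kappa)$, their ratio lies in $[1/\kappa,\kappa]$, and

$$S=R+R^T,\qquad R_{ij}=\sqrt{w_i(1-w_j)}\,L_{ij}.$$

For any vector $x$,

$$|x^TSx|\le2\sigma_1\Big(\sum_iw_ix_i^2\Big)^{1/2}\Big(\sum_i(1-w_i)x_i^2\Big)^{1/2}\le\sigma_1|x|^2.$$

So $\bar\lambda_K\le\sigma_1$, and the square root in Eq. **2** is real. Abbreviate $s=\bar\sigma_K$ and $\ell=\bar\lambda_K$.

Let $u_i$ and $v_j$ be the rows of $X_L$ and $X_R$, and set

$$c_{ij}=\langle\hat u_i,\hat v_j\rangle,\qquad h_{ij}=\frac{|u_i||v_j|}{\sqrt{w_i(1-w_j)}}.$$

For $r=0,1,2$, define the forward and backward moments

$$f_r=\frac1K\sum_{i,j}R_{ij}h_{ij}c_{ij}^r,\qquad b_r=\frac1K\sum_{i,j}R_{ji}h_{ij}c_{ij}^r.$$

Then $f_1=K^{-1}\operatorname{tr}X_L^TLX_R=s$. The vectors $(|u_i|)_i$ and $(|v_j|)_j$ have norm $\sqrt K$, so

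$$f_0=\frac1K\sum_{i,j}L_{ij}|u_i||v_j|\le\sigma_1,\qquad b_0\le\frac\kappa K\sum_{i,j}L_{ji}|u_i||v_j|\le\kappa\sigma_1.$$

Because $R$ is nonnegative, Cauchy–Schwarz gives

$$s^2\le\sigma_1f_2,\qquad b_1^2\le\kappa\sigma_1b_2.\tag{7}$$

For $r=1,2$, form $F_r$ by dividing row $i$ of $X_L^{(r)}$ by $\sqrt{(1+\kappa)w_i}$. Form $G_r$ by dividing row $j$ of $X_R^{(r)}$ by $\sqrt{(1+\kappa)(1-w_j)}$. These matrices are admissible by Lemma A.2. Lemma A.1 gives

$$f_r+b_r=\frac{1+\kappa}K\operatorname{tr}F_r^TSG_r\le(1+\kappa)\ell,\qquad r=1,2.\tag{8}$$

Suppose that $s\ge(1+\kappa)\ell$. Eq. **8** with $r=1$ gives $-b_1\ge s-(1+\kappa)\ell\ge0$. Eq. **7** and Eq. **8** with $r=2$ then give

$$\kappa s^2+\big(s-(1+\kappa)\ell\big)^2\le\kappa\sigma_1(f_2+b_2)\le\kappa(1+\kappa)\sigma_1\ell.$$

After division by $1+\kappa$, this is $(s-\ell)^2\le\kappa\ell(\sigma_1-\ell)$. If instead $\ell\le s<(1+\kappa)\ell$, the same inequality follows by multiplying $s-\ell\le\kappa\ell$ and $s-\ell\le\sigma_1-\ell$. If $s<\ell$, there is nothing to prove. This establishes Eq. **2**.

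For Eq. **3**, let $H=(F_2+G_2)/2$, which is admissible. Any two rows of $F_2$ have nonnegative inner product, and the same is true of $G_2$. Because $S$ is entrywise nonnegative,

$$\operatorname{tr}H^TSH\ge\frac12\operatorname{tr}F_2^TSG_2=\frac{K(f_2+b_2)}{2(1+\kappa)}\ge\frac{Ks^2}{2(1+\kappa)\sigma_1}.$$

Now apply Lemma A.1. ∎

*Proof of Eq.* **4**. Let $x_j$ and $x_j'$ be the columns of $X_L$ and $X_R$. In a balanced graph,

$$K\bar\lambda_K\ge\operatorname{tr}X_L^TSX_L=\operatorname{tr}X_L^TLX_L=\sum_{j\le K}\sigma_j\Big(1-\tfrac12|x_j-x_j'|^2\Big).$$

Finally, $\sigma_j\le\sigma_1$ and $\sum_j|x_j-x_j'|^2=\sum_ia_i(K)^2$. ∎

**Corollary A.3.** *Let $S$ and $N$ be symmetric, with $|N_{ij}|\le S_{ij}$ and $\|S\|\le1$. Suppose that $N$ has $K$ eigenvalues at least $s>0$, and let $0\le t<s^2$. Then $S$ has at least $K(s^2-t)/(1-t)$ eigenvalues greater than $t$.*

Theorem 1.7 of ref. 6 (for $N=-S$) and section 4 of ref. 7 have the square of the factor $(s^2-t)/(1-t)$.

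*Proof.* Let $U$ hold the $K$ eigenvectors. By Cauchy–Schwarz and the two lemmas,

$$(Ks)^2\le\Big(\sum_{i,j}S_{ij}|\langle u_i,u_j\rangle|\Big)^2\le K\operatorname{tr}\big(U^{(2)T}SU^{(2)}\big)\le K\sum_{j\le K}\max\{\mu_j,0\}.$$

If $r$ of $\mu_1,\dots,\mu_K$ exceed $t$, then the last sum is at most $r+(K-r)t$. Solve for $r$. ∎

## B. The Extremal Graphs

From here on, $\tau=0$.

**Lemma B.1.** *Let $P$ and $P'$ be symmetric stochastic matrices with a common orthonormal eigenbasis $e_a$ and eigenvalues $\alpha_a$ and $\beta_a$, respectively. Define a graph on pairs by*

$$A_{(x,y),(x',y')}=P_{xy'}P'_{yx'}.$$

*All of its degrees equal 1. As $(a,b)$ runs over ordered pairs, the singular values of $L$ are $|\beta_a\alpha_b|$, and the absolute eigenvalues of $S$ are $|\beta_a\alpha_b+\alpha_a\beta_b|/2$.*

*Proof.* The matrix $A$ is doubly stochastic, so $L=A$. Directly,

$$A(e_a\otimes e_b)=\beta_a\alpha_b\,e_b\otimes e_a,\qquad A^T(e_a\otimes e_b)=\alpha_a\beta_b\,e_b\otimes e_a.$$

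In this basis, each of $L$ and $S$ is a permutation matrix times a diagonal matrix. ∎

*Proof of Theorem 2.* Put

$$s=\lambda+\sqrt{\kappa\lambda(1-\lambda)},\qquad t=\sqrt{\lambda(1-\lambda)/\kappa}-\lambda.$$

Because $\kappa\lambda\le1-\lambda$, we have $0\le t\le s\le1$. Expanding gives

$$s-\kappa t=s^2+\kappa t^2=(1+\kappa)\lambda.\tag{9}$$

For $|\rho|\le1$ and $x,y\in\{\pm1\}^K$, let $T_\rho(x,y)=2^{-K}\prod_k(1+\rho x_ky_k)$. These matrices are symmetric and stochastic. Their common eigenvectors are the products of coordinates, and a product of $r$ coordinates has eigenvalue $\rho^r$. Take

$$A=\begin{pmatrix}0&T_s\\\kappa T_{-t}&0\end{pmatrix}.$$

This graph has imbalance $\kappa$, and

$$L=\begin{pmatrix}0&T_s\\T_{-t}&0\end{pmatrix},\qquad S=\begin{pmatrix}0&M\\M&0\end{pmatrix},\qquad M=\frac{T_s+\kappa T_{-t}}{1+\kappa}.$$

The singular values of $L$ begin with $1,1$, followed by at least $K$ copies of $s$. The eigenvalues of $M$ are $(s^r+\kappa(-t)^r)/(1+\kappa)$. By Eq. **9**, this equals 1 for $r=0$, equals $\lambda$ for $r=1$, and has absolute value at most $\lambda$ for $r\ge2$. This proves the first claim.

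For $\kappa=1$, apply Lemma B.1 with $P=T_s$ and $P'=T_{-t}$. The singular values begin with 1, followed by at least $K$ copies of $s$. The absolute eigenvalues of $S$ are $|s^r(-t)^{r'}+s^{r'}(-t)^r|/2$. This equals 1 when $r+r'=0$ and $\lambda$ when $r+r'=1$. Otherwise, because $(s^r-t^r)(s^{r'}-t^{r'})\ge0$, it is at most

$$\frac{s^{r+r'}+t^{r+r'}}2\le\frac{s^2+t^2}2=\lambda.\qquad∎$$

**Proposition B.2.** *For $K\ge2$ and $0\le\lambda\le\theta_K$, some balanced graph has $\lambda_2=\lambda$ and $\sigma_K=\lambda/\theta_K$.*

*Proof.* It suffices to treat $\lambda=\theta_K$. Indeed, let $d$ be the degree vector and let $\alpha\in[0,1]$. Replacing $A$ by $\alpha A+(1-\alpha)dd^T/\sum_id_i$ preserves the degrees and multiplies $\sigma_j$ and $\lambda_j$ by $\alpha$ for all $j\ge2$.

For $K\ge3$, let $\gamma=\min\{1/3,\,1/(K-1)\}$. Apply Lemma B.1 with

$$P=I_K,\qquad P'=\frac{1+\gamma}K\mathbf 1\mathbf 1^T-\gamma I_K.$$

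The matrix $P'$ is nonnegative, with eigenvalues $1,-\gamma,\dots,-\gamma$. Hence $\sigma_K=1$ and $\lambda_2=\max\{(1-\gamma)/2,\gamma\}=\theta_K$. For $K\ge4$, this is the graph described in the main text, up to scale. The value $\theta_K$ occurs at least $2K-2$ times, so $\bar\lambda_K=1/2$ and Eq. **2** is an equality.

For $K=2$, use Eq. **6**, which has two perfect co-clusters. Because $q+q^2=1$, its row sums and column sums are both $(2,1,1,2q^3)$. The matrix $S$ is similar to

$$\frac12\begin{pmatrix}1&1/2&1/2&0\\1&0&q&q^2\\1&q&0&q^2\\0&1/(2q)&1/(2q)&q^2\end{pmatrix}.$$

The vector $(0,1,-1,0)$ has eigenvalue $-q/2$. On vectors whose middle coordinates agree, the matrix acts as

$$\frac12\begin{pmatrix}1&1&0\\1&q&q^2\\0&1/q&q^2\end{pmatrix}.$$

This matrix is stochastic, with trace 1 and determinant $(q^3-q-q^2)/8=-q^2/4$. Its eigenvalues are therefore $1$ and $\pm q/2$. Hence $\lambda_2=q/2=\theta_2$. ∎

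## C. Proof of Theorem 3

By Proposition B.2, only the upper bound in Eq. **5** remains, and we may assume that $\lambda<\theta_K$. That bound also shows that $\sigma_K=1$ is impossible when $\lambda_2<\theta_K$. Fix a balanced graph with $\lambda_2\le\lambda$.

**Four or More Co-clusters.** Eq. **2** gives $\bar\sigma_K\le\bar\lambda_K+1/2$. Because $\sigma_1=\lambda_1=1$, it follows that

$$\sigma_K\le\lambda+\frac K{2K-2}.\tag{10}$$

For $K\ge4$, the right side is $1-(\theta_K-\lambda)$.

**Notation and Rounding.** Scale $A$ so that its entries sum to 1. Let $(I,J)$ be a random edge, with $\mathbb P(I=i,J=j)=A_{ij}$. Both $I$ and $J$ have the degree vector $d$ as their distribution. Means and variances of functions on the nodes are taken under $d$. For complex functions, define

$$Q(f,g)=\tfrac12\operatorname{Re}\mathbb E\big[f(I)\overline{g(J)}+g(I)\overline{f(J)}\big].$$

This is the bilinear form of $S$ at the vectors $(\sqrt{d_i}f(i))_i$ and $(\sqrt{d_i}g(i))_i$, summed over real and imaginary parts. Because $(\sqrt{d_i})_i$ is an eigenvector of $S$ with eigenvalue 1,

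$$\big|Q(f,g)-\operatorname{Re}(\mathbb Ef\,\overline{\mathbb Eg})\big|\le\lambda\sqrt{\operatorname{Var}f\,\operatorname{Var}g},\qquad Q(f,f)\ge-\lambda\,\mathbb E|f|^2.\tag{11}$$

For sets of nodes, write $e(X,X')=Q(1_X,1_{X'})$. Given a sending set $Y$ and a receiving set $Z$, say that the edge $i\to j$ *leaks* if $1_Y(i)\ne1_Z(j)$. The *size* and *leak* of the pair $(Y,Z)$ are

$$v=\frac{d(Y)+d(Z)}2,\qquad\varepsilon=\mathbb P\big(1_Y(I)\ne1_Z(J)\big).$$

We use the following consequence of corollary 1.3(i) of ref. 11.

> There is an absolute constant $C_0$ with this property. Let a weighted undirected graph have normalized Laplacian eigenvalues $0=\gamma_1\le\gamma_2\le\cdots$, and let $l>k\ge2$ with $\gamma_l>0$. Then there are $k$ disjoint nonempty vertex sets, each with boundary weight at most $C_0lk^6\gamma_k/\sqrt{\gamma_l}$ times its volume.

Let $K\in\{2,3\}$, so that $\lambda<1/3$. We may assume that $n\ge5$, because splitting every node into equal copies only appends zeros to both spectra. Apply the quoted result to the bipartite graph of sending and receiving copies, for which $\gamma_j=1-\sigma_j$ when $j\le n$. Eq. **10** gives $\gamma_5\ge1/24$. A vertex set of this graph is a pair $(Y,Z)$, with volume $2v$ and boundary weight $\varepsilon$. So there are $K$ disjoint pairs $(Y_a,Z_a)$ with

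$$v_a>0,\qquad\varepsilon_a\le2\phi v_a,\qquad\phi=C_1(1-\sigma_K),\tag{12}$$

where $C_1$ is absolute. It remains to bound $\phi$ below by a constant multiple of $\theta_K-\lambda$.

**Two Co-clusters.** Put $\Delta=1-2\lambda-4\lambda^2$.

**Lemma C.1.** *In a balanced graph with $\lambda_2\le\lambda$, every pair $(Y,Z)$ satisfies $9\varepsilon\ge\Delta m$, where $m=d(Y\triangle Z)$.*

*Proof.* Assume that $m>0$, and put $\eta=\varepsilon/m$. Define

$$D_0=Y^c\cap Z^c,\quad D_1=Y\cap Z,\quad B_+=Y\setminus Z,\quad B_-=Z\setminus Y,\quad B=B_+\cup B_-.$$

Let $x_k=e(D_k,B)/m$ for $k=0,1$, let $z=e(D_0,D_1)$, and let $\varepsilon'=e(B_+,B_+)+e(B_-,B_-)$. Every edge between $D_0$ and $D_1$ leaks, as does every edge inside $B_+$ or inside $B_-$. So $2z+\varepsilon'\le\varepsilon$. We derive three constraints on $x_0$ and $x_1$.

(*i*) An edge between $D_1$ and $B$ that does not leak either starts in $B_+$ or ends in $B_-$. Hence $2e(D_1,B)\le m+\varepsilon$. The same argument applies to $D_0$, with $B_+$ and $B_-$ exchanged. Thus

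$$x_0,x_1\le h:=(1+\eta)/2.$$

(*ii*) For $f=1_{B_+}-1_{B_-}$, Eq. **11** gives $2\varepsilon'-e(B,B)=Q(f,f)\ge-\lambda m$. Thus

$$x_0+x_1=1-e(B,B)/m\ge1-\lambda-2\eta.$$

(*iii*) We claim that $x_0x_1\le\lambda^2+\eta$. This is clear if $D_0$ or $D_1$ is empty. Otherwise, consider the stochastic matrix with entries $e(X,X')/d(X)$, indexed by the cells $D_0,B,D_1$. It represents $Q$ on the functions that are constant on cells. By Eq. **11**, its action on these functions modulo constants has two real eigenvalues in $[-\lambda,\lambda]$.

In the basis $1_{D_0},1_{D_1}$, the coordinates of a function are its values on $D_0$ and $D_1$ minus its value on $B$. So the off-diagonal entries of this action are $z/d(D_1)-x_0$ and $z/d(D_0)-x_1$. For a $2\times2$ matrix $M$, the squared difference of the eigenvalues is $(M_{11}-M_{22})^2+4M_{12}M_{21}$. Therefore,

$$\Big(x_0-\frac z{d(D_1)}\Big)\Big(x_1-\frac z{d(D_0)}\Big)\le\lambda^2.$$

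Because $x_k/d(D_k)\le1/m$, expanding gives $x_0x_1\le\lambda^2+2z/m\le\lambda^2+\eta$.

By (*i*), $(h-x_0)(h-x_1)\ge0$, and $h\ge1/2$. Combining this with (*ii*) and (*iii*),

$$2\lambda^2+2\eta\ge2x_0x_1\ge\frac{x_0x_1}h\ge x_0+x_1-h\ge\frac12-\lambda-\frac52\eta.$$

This rearranges to $9\eta\ge\Delta$. ∎

One of the two pairs in Eq. **12** has $v\le1/2$. Call it $(Y,Z)$, and let $X$ be whichever of $Y$ and $Z$ has smaller total degree. Because $|d(Y)-d(Z)|\le\varepsilon$, we have $v-\varepsilon/2\le d(X)\le1/2$. Because $1_Y$ and $1_Z$ differ on a set of probability $m$, Eq. **11** gives

$$\varepsilon+m\ge\mathbb P\big(1_X(I)\ne1_X(J)\big)\ge2(1-\lambda)\,d(X)\big(1-d(X)\big)\ge\tfrac23\big(v-\varepsilon/2\big).$$

Since $0<\Delta\le1$, Lemma C.1 yields $v\le2\varepsilon+\frac32m\le16\varepsilon/\Delta$. Hence $\phi\ge\Delta/32$. Finally,

$$\Delta=(\theta_2-\lambda)(4\lambda+\sqrt5+1)\ge3(\theta_2-\lambda),$$

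which proves the case $K=2$.

**Three Co-clusters.** Put $\delta=1/3-\lambda$. Number the pairs in Eq. **12** so that the third has the largest size, and enlarge it to contain all remaining senders and receivers. Its new leak is at most $\varepsilon_1+\varepsilon_2$. Now $v_1+v_2+v_3=1$, and $\varepsilon_a\le4\phi v_a$ for each $a$. Every node has a sending label $y(i)$ and a receiving label $z(i)$, and

$$\varepsilon:=\mathbb P\big(y(I)\ne z(J)\big)\le\varepsilon_1+\varepsilon_2\le2\phi.$$

For each $a$, we have $\mathbb P(I\in Y_a,J\in Z_a)=v_a-\varepsilon_a/2$. Eq. **11** and the inequality of arithmetic and geometric means give

$$(1-2\phi)v_a\le2e(Y_a,Z_a)\le2v_a^2+2\lambda v_a(1-v_a).$$

If some $v_a\le1/4$, then $1-2\phi\le\frac12+\frac32\lambda$, so $\phi\ge3\delta/4$.

Otherwise, every $v_a$ exceeds $1/4$ and is therefore less than $1/2$. The $v_a$ are then the side lengths of a triangle, so there are unit complex numbers $\zeta_a$ with $\sum_av_a\zeta_a=0$. Define

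$$f(i)=\zeta_{y(i)},\qquad g(i)=\zeta_{z(i)},\qquad\rho=\operatorname{Re}\mathbb E\big[g(I)\overline{f(J)}\big].$$

Then $\mathbb Eg=-\mathbb Ef$, and $f(I)\overline{g(J)}=1$ with probability at least $1-\varepsilon$. The first part of Eq. **11** gives

$$1-2\varepsilon+\rho\le2Q(f,g)\le2\lambda.$$

The second part, applied to the product $fg$, gives

$$-\lambda\le Q(fg,fg)=\operatorname{Re}\mathbb E\big[f(I)\overline{g(J)}\cdot g(I)\overline{f(J)}\big]\le\rho+2\varepsilon.$$

Eliminating $\rho$ gives $4\varepsilon\ge1-3\lambda=3\delta$, so $\phi\ge3\delta/8$. This completes the proof of Theorem 3. ∎

## D. Proof of Theorem 4

Keep the notation of section C, noting that Eq. **11** holds for every $\lambda\ge\lambda_2$. There are real functions $f,g$ with mean 0 and variance 1 such that $\sigma_2=\mathbb E[f(I)g(J)]$. Write $f+\mathrm ig=re^{\mathrm i\alpha}$ with $r\ge0$, so that $\mathbb Er^2=2$. Then

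$$\sigma_2=Q(f,g)+\tfrac12\mathbb E\big[r_Ir_J\sin(\alpha_J-\alpha_I)\big].$$

The first term is at most $\lambda$. For the second, use

$$\sin x\le|\sin x|=\frac2\pi-\frac4\pi\sum_{k\ge1}\frac{\cos2kx}{4k^2-1},\qquad\sum_{k\ge1}\frac1{4k^2-1}=\frac12.$$

Cauchy–Schwarz gives $\mathbb E[r_Ir_J]\le2$. Eq. **11**, applied to $re^{2\mathrm ik\alpha}$, gives $\mathbb E[r_Ir_J\cos2k(\alpha_J-\alpha_I)]\ge-2\lambda$. Therefore $\sigma_2\le\lambda+\frac2\pi(1+\lambda)$.

For the lower bound at $\lambda=0$, let $n$ be odd. Set $A_{ii}=1/2$, set $A_{ij}=1$ when $j-i\in\{1,\dots,(n-1)/2\}$ modulo $n$, and set all other entries to zero. This graph is balanced, and $A+A^T=\mathbf 1\mathbf 1^T$, so $\lambda_2=0$. The matrix $L=2A/n$ is circulant, so its singular values are the moduli of its eigenvalues. Its first nonconstant Fourier mode has eigenvalue

$$\frac2n\Big(\frac12+\sum_{k=1}^{(n-1)/2}e^{2\pi\mathrm ik/n}\Big)\longrightarrow2\int_0^{1/2}e^{2\pi\mathrm ix}\,dx=\frac{2\mathrm i}\pi.$$

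Hence $\Psi_2(0)=2/\pi$. ∎
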